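# Equilibria exist and are reachable in almost all mixed coordination/anti-coordination games on simple graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network game with both coordinating and anti-coordinating players may have no pure-strategy Nash equilibrium, and its equilibria, when they exist, may be out of reach of best responses. We show that both failures are exceptional. Fix a common threshold $r\in(0,1)$, and consider all games obtained by choosing an unweighted undirected graph on $n$ labelled nodes and a type for each node. As $n\to\infty$, all but a vanishing fraction of these games have a pure equilibrium, and one can be reached from every configuration by strictly improving moves.

The main case is $r=1/2$, where the known existence criteria almost never apply. There, almost every game has $\exp(\Theta(\sqrt n))$ equilibria, none of them is strict, and any two configurations are joined by a best response path in which indifferent players may move.

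## I. Introduction

In a mixed network coordination/anti-coordination (CAC) game, every node of a graph chooses one of two actions. Some players wish to agree with their neighbors and the others wish to disagree. On an undirected graph, either type alone gives a potential game. With both types, a single link already gives matching pennies, which has no pure equilibrium.

Arditti, Como, Fagnani and Vanelli [1] asked when such a game has a pure equilibrium and when best responses can lead to one. They proved existence when the coordinating players form a *cohesive* set, and global reachability when this set is also *indecomposable*. In their equilibria, the coordinating players hold a consensus whatever the others do.

These conditions leave the typical game undecided. Indecomposability fails for almost every game. At the majority/minority threshold $r=1/2$ cohesiveness fails too, because the two types have nearly the same size and neither can ignore the other.

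We answer both questions for almost all games on simple graphs. Theorem 1 states that, for every fixed common threshold, equilibria exist and are globally reachable with probability tending to one when the graph and the types are chosen uniformly. Theorem 2 describes the case $r=1/2$, and Theorem 3 the much simpler case $r\ne1/2$.

At $r=1/2$, existence depends on exact indifferences. On a network where no player is ever indifferent, at most half of the type assignments admit an equilibrium. On a typical simple graph, about $\sqrt{2n/\pi}$ players are indifferent at a typical balanced configuration. We prove that this vanishing fraction of the population raises the probability of existence to one.

### A. Related work

Cohesiveness is due to Morris [4]. CAC games on complete graphs are analyzed in [2], and the results of [1] are extended to signed directed networks in [3]. For $r=1/2$ the model is also called the fashion game. Deciding whether it has a pure equilibrium is NP-hard [5], and homophily conditions for existence are given in [6], [7]. Cao, Sánchez and Zhang [7] prove that equilibria disappear on large *sparse* random graphs with random types, in a model that includes stubborn players. Our conclusion for the uniform distribution on graphs is the opposite one.

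In large games with independent continuous payoffs, a pure equilibrium exists with limiting probability $1-1/e$ [8]. Graphical versions are studied in [10]. In the independent model, Amiet et al. [9] showed that ties create many equilibria, and Johnston et al. [11] showed that equilibria are almost always globally reachable when they exist. These works use independent entries in each player's payoff table. In a CAC game, all payoffs are determined by $O(n^2)$ bits.

The closest work in technique is that of Minzer, Sah and Sawhney [12] on friendly bisections of random graphs, which are balanced equilibria of the pure coordination game. We follow them in computing a second moment through the degree enumeration formulas of [16], [17]. They pass from positive to high probability using a margin of order $\sqrt n$ at each node. Our equilibria have no margin, so we compute the exact limit of the second moment instead. We then apply an $L^2$ form of small subgraph conditioning [13], [14] to signed cycle counts, which go back to [15].

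## II. Problem formulation

### A. Definition of the game

Let $W$ be the adjacency matrix of a simple undirected graph on $\mathcal V=\{1,\dots,n\}$. A type vector $\delta\in\{\pm1\}^n$ defines the coordinating players $\mathcal R=\{i:\delta_i=1\}$ and the anti-coordinating players $\mathcal S=\{i:\delta_i=-1\}$. For a threshold $r\in(0,1)$ put $\theta=1-2r$. For a configuration $x\in\{\pm1\}^n$ put
$$h_i(x)=\sum_jW_{ij}(x_j+\theta),\qquad s_i(x)=x_ih_i(x),\qquad M(x)=\sum_j(x_j+\theta).$$
Player $i$ has utility $\delta_is_i(x)$. This is the game of [1], up to relabelling the actions, rescaling, and non-strategic terms.

Player $i$ is *unhappy* at $x$ if $\delta_is_i(x)<0$, and *tied* if $h_i(x)=0$. Let $T(x)$ be the number of tied players. The set $\mathcal N$ of pure Nash equilibria consists of the configurations with no unhappy player. An equilibrium is *strict* if it has no tied player.

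An *improvement path* (I-path) is a sequence of configurations in which one unhappy player switches action at each step. In a *best response path* (BR-path), tied players may switch as well. The set $\mathcal N$ is *globally I-reachable* if an I-path leads to it from every configuration. This implies global reachability in the sense of [1].

Throughout, $r$ is fixed and $(W,\delta)$ is uniform among the $2^{\binom n2+n}$ possible pairs. A property holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

### B. Some examples

**Example 1.** Let $r=1/2$ and take any network on which no tie can occur, such as a graph with all degrees odd. Each $x$ is an equilibrium for exactly one type vector, namely $\delta_i=\operatorname{sgn}s_i(x)$, and $-x$ gives the same vector. Hence at most half of the type vectors admit an equilibrium. The same holds for generic link weights on any graph without isolated nodes.

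**Example 2.** The set $\mathcal R$ fails to be indecomposable in the sense of [1] if it splits into non-empty sets $\mathcal R_1,\mathcal R_0$ as follows. Each node of $\mathcal R_1$ has at least a fraction $r$ of its neighbors in $\mathcal R_1\cup\mathcal S$, and each node of $\mathcal R_0$ has at least a fraction $1-r$ in $\mathcal R_0\cup\mathcal S$. Split $\mathcal R$ in proportions $r$ and $1-r$, independently of $W$. W.h.p. these fractions are uniformly close to $(1+r)/2$ and $(2-r)/2$, so indecomposability fails.

For $r=1/2$, cohesiveness of $\mathcal R$ means that $h_i(\delta)\ge0$ for all $i\in\mathcal R$, where $\delta$ is read as a configuration. This fails w.h.p., by property (G3) in the Appendix. For the same reason, w.h.p. some anti-coordinating player has most of her neighbors in $\mathcal R$, so the conditions of [6], [7] fail as well.

## III. Main results

**Theorem 1.** *Fix $r\in(0,1)$. In a uniformly random CAC game with threshold $r$ on a simple graph with $n$ nodes, w.h.p. the set $\mathcal N$ is non-empty and globally I-reachable.*

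This follows from the next two statements, which concern the same random game.

**Theorem 2.** *Let $r=1/2$ and fix $\varepsilon>0$. The following hold w.h.p.*

1. *The number of equilibria satisfies*
$$(\ln2-\varepsilon)\sqrt{2n/\pi}\ \le\ \ln|\mathcal N|\ \le\ (1+\varepsilon)\sqrt{2n/\pi}.$$
2. *The set $\mathcal N$ is globally I-reachable. Moreover, every equilibrium can be reached by an I-path from each consensus configuration $\pm\mathbf 1$.*
3. *There is a BR-path from every configuration to every other one. In particular, no equilibrium is strict.*

**Theorem 3.** *Fix $r\ne1/2$. W.h.p. the only equilibrium is $\operatorname{sgn}(1-2r)\,\delta$. It is strict and globally I-reachable.*

Consider the dynamics in which a uniformly chosen player best-responds at each step. If tied players keep their action, Theorem 1 shows that, in almost every game, play is absorbed in $\mathcal N$ almost surely from every initial configuration. If $r=1/2$ and ties are broken at random, Theorem 2 shows that the chain is irreducible in almost every game. It then visits and leaves every equilibrium infinitely often.

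## IV. Outline of proofs

This section states the intermediate results. Complete proofs are in the Appendix. Write $\kappa=2/\pi$, let $\iota\in\{0,1\}$ be the parity of $n$, and let $\mathcal B=\{x:\sum_ix_i=\iota\}$ be the set of balanced configurations.

**Lemma 1.** *For every $r$, uniformly in $x$, we have $\mathbb E\,2^{T(x)}\le\exp((1+o(1))\sqrt{\kappa n})$. W.h.p. $T(x)\le n/10$ for all $x$. If $r=1/2$ and $x\in\mathcal B$, then $T(x)/\sqrt{\kappa n}\to1$ in probability.*

For the rest of this section $r=1/2$. With $\operatorname{sgn}0=0$, define
$$L_x=\prod_i\bigl(1+\delta_i\operatorname{sgn}s_i(x)\bigr),\qquad L=\frac1{|\mathcal B|}\sum_{x\in\mathcal B}L_x .$$
Then $L_x=2^{n-T(x)}$ if $x\in\mathcal N$, and $L_x=0$ otherwise. Also $\mathbb E[L_x\mid W]=1$.

Let $g_1,g_3,g_4,\dots$ be independent standard normal variables. Let $\psi$ be the density of $N(-\sqrt\kappa,1+\kappa)$ with respect to $N(0,1)$, and put
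$$\mu_k=\sqrt{2\kappa^k/k},\qquad \Lambda=\psi(g_1)\prod_{k\ge3}e^{\mu_kg_k-\mu_k^2/2}.$$
Since $\sum\mu_k^2<\infty$, we have $\Lambda>0$ almost surely. Gaussian integration gives
$$\Omega:=\mathbb E\Lambda^2=\frac{\exp\bigl(\frac1{1-\kappa}-(1+\kappa)^2\bigr)}{(1-\kappa)^2\sqrt{1-\kappa^2}}.$$
Existence of equilibria is a consequence of the following limit law.

**Theorem 4.** *For $r=1/2$, $L$ converges in distribution to $\Lambda$.*

The first ingredient is a sharp second moment bound. For $K\ge1$ let $\mathcal T_x$ be the event
$$\max_i|h_i(x)|\le\sqrt n\ln n,\quad \sum_ih_i(x)^2\le Kn^2,\quad \Bigl|\sum_ih_i(x)\Bigr|+\Bigl|\sum_is_i(x)\Bigr|\le Kn,$$
and let $L^{(K)}=|\mathcal B|^{-1}\sum_{x\in\mathcal B}L_x\mathbb 1_{\mathcal T_x}$.

**Lemma 2.** *For every fixed $K$, $\limsup_n\mathbb E(L^{(K)})^2\le\Omega$.*

The second ingredient shows that the type imbalance and the short cycles account for all of this second moment. Put $J_{ij}=2W_{ij}-1$ for $i\ne j$. A *piece* is a single node or a cycle of the complete graph on $\mathcal V$. For a piece $\gamma$, let $\chi_\gamma$ be the product of the $\delta_i$ over its nodes and the $J_{ij}$ over its links. Define
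$$Z_1=n^{-1/2}\sum_i\delta_i,\qquad Z_k=\sqrt{2k/n^k}\sum_{k\text{-cycles }\gamma}\chi_\gamma\quad(k\ge3).$$
For a finitely supported multi-index $\mathbf j=(j_1,j_3,j_4,\dots)$, obtain $Y_{\mathbf j}$ by expanding $\prod_kZ_k^{j_k}$ and keeping only the terms whose pieces are node-disjoint. Let $H_{\mathbf j}(z)=\prod_k\mathrm{He}_{j_k}(z_k)$, where the $\mathrm{He}_j$ are the monic Hermite polynomials.

**Lemma 3.** *The $Z_k$ converge jointly, with all moments, to the $g_k$. For each $\mathbf j$,*
$$\mathbb E\bigl(Y_{\mathbf j}-H_{\mathbf j}(Z)\bigr)^2\to0,\qquad \mathbb E[LY_{\mathbf j}]\to\mathbb E[\Lambda H_{\mathbf j}(g)],\qquad \mathbb E[LY_{\mathbf j}^2]=O(1).$$

For reachability, call $x$ *biased* if $|M(x)|\ge M_*:=\sqrt{0.9\,n\ln n}$. From a biased configuration, play can be steered to a fixed target. Among the other configurations, a counting argument excludes all traps except equilibria.

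**Lemma 4.** *W.h.p. there are I-paths from every biased configuration to both $\delta$ and $-\delta$.*

**Lemma 5.** *W.h.p., from every configuration, (a) some I-path leads to an equilibrium or to a biased configuration, and (b) some BR-path leads to a biased configuration.*

The last step is a time reversal. A switch of player $i$ changes the sign of $s_i$. Hence an I-path or BR-path of $(W,\delta)$, read backwards, is a path of the same kind for $(W,-\delta)$. The two games have the same distribution, so paths leading to $\delta$ also provide paths leaving $\delta$.

## V. Conclusion

For every fixed common threshold, almost all CAC games on simple graphs have a globally reachable set of pure equilibria. At $r=1/2$ this holds without cohesiveness or indecomposability, and it depends on ties.

The results concern the uniform distribution on graphs and types. They do not cover a prescribed type vector or other link densities, and they give no bound on the time taken by randomly ordered best responses.

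## Appendix

*Notation for proofs.* Positive constants $c,C$ may change from line to line and may depend on fixed parameters. Let $S_N$ be a sum of $N$ independent fair signs, and let
$$b_N=2^{-N}\binom N{\lfloor N/2\rfloor}=\sqrt{\kappa/N}\,\bigl(1+O(1/N)\bigr).$$
We use the following published results.

**(F)** [18] If each $f_i\ge0$ depends only on the entries of $W$ at node $i$, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$. In particular, Chernoff bounds hold for sums of such indicators, with the exponent halved.

**(LO)** [19] A linear combination of $N$ independent fair bits with non-zero coefficients has all atoms at most $b_N$.

**(K)** [20] If $N$ independent integer variables have all atoms at most $p\le1/2$, their sum has all atoms at most $Cp/\sqrt N$.

The next two statements are the formulas of [16], [17], expanded around density $1/2$. In both, $\varepsilon n\le m,l\le n$, and all prescribed degrees are within $2\sqrt n\ln n$ of their expectations.

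**(MW)** Let $d\in\mathbb Z^m$ have even sum and average $\bar d$. Put $z=\frac2m\sum_i(d_i-\frac{m-1}2)$ and $v=\frac4{m^2}\sum_i(d_i-\bar d)^2$. The probability that a uniform graph on $m$ nodes has degrees $d$ equals the product of the binomial marginals times
$$\sqrt2\,\exp\bigl\{(\tfrac14+o(1))z^2-(\tfrac14+o(1))v^2+\tfrac14+o(1)\bigr\}.$$

**(CGM)** Prescribe degrees for a uniform bipartite graph on $m+l$ nodes, with sum $(ml+\omega\sqrt{ml})/2$ on each side. For each side take the sum of the squared deviations from its average, multiply by $4/(ml)$, and call the results $v',v''$. If $\omega,v',v''$ are bounded, the probability of these degrees equals the product of the binomial marginals times
$$\sqrt{\pi ml/2}\,\exp\bigl\{\tfrac12\omega^2-\tfrac12(1-v')(1-v'')+o(1)\bigr\}.$$

### Proof of Lemma 1

Let $U$ be a set of $k$ nodes. Given the links inside $U$, the $h_i(x)$ with $i\in U$ are independent. By (LO), they all vanish with probability at most $b_{n-k}^k$.

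Now $\mathbb E2^{T(x)}$ is the sum over all $U$ of the probability that every player in $U$ is tied. Sets with $k\le n^{2/3}$ contribute at most $\exp((1+o(1))\sqrt{\kappa n})$. Sets with $n^{2/3}<k\le n/2$ contribute at most $\sum_k(C\sqrt n/k)^k=o(1)$. Larger sets contribute at most $2^n(C/\sqrt n)^{\lfloor n/2\rfloor}=o(1)$.

The second claim follows from the union bound $4^n(C/\sqrt n)^{n/10}=o(1)$. In the last claim, each player is tied with probability $(1+o(1))\sqrt{\kappa/n}$, and each pair with probability at most $b_{n-2}^2$. Chebyshev's inequality applies. ∎

### Proof of Lemma 2

**Step I: reduction to degree sequences.** Fix $x,y\in\mathcal B$. Let $P=\{i:x_i=y_i\}$ and $Q=\mathcal V\setminus P$, with sizes $m$ and $l$. Then $\sum_Px_i=\iota$ and $\sum_Qx_i=0$, so $l$ and $m'=m-\iota$ are even. Put
$$a_i=\tfrac12\bigl(s_i(x)+s_i(y)\bigr),\qquad c_i=\tfrac12\bigl(s_i(x)-s_i(y)\bigr).$$
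Thus $a_i$ is the sum of $W_{ij}x_ix_j$ over the block containing $i$, and $c_i$ is the sum over the other block. Let $\mathcal T=\mathcal T_x\cap\mathcal T_y$, an event determined by $(a,c)$. Averaging over $\delta$ gives
$$\Psi:=\mathbb E[L_xL_y\mathbb 1_{\mathcal T}]=\mathbb E\Bigl[\mathbb 1_{\mathcal T}\prod_iw(a_i,c_i)\Bigr],\qquad w(a,c)=1+\operatorname{sgn}(|a|-|c|).$$

Exchange links and non-links on all pairs with $x_i\ne x_j$. The new graph is again uniform. Up to deterministic shifts, the $a_i$ are its degrees inside $P$ and inside $Q$, and the $c_i$ are its degrees between $P$ and $Q$. These three subgraphs are independent. The mean of $(a_i,c_i)$ is $(\frac{\iota x_i-1}2,0)$ on $P$ and $(-\frac12,\frac{\iota x_i}2)$ on $Q$.

**Step II: one small block.** Suppose $k=\min(m,l)\le\varepsilon n$, and let $B$ be the larger block. Bound $w$ by $2$ outside $B$. The $c_i$ with $i\in B$ are independent of each other and of $(a_i)_{i\in B}$.

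By (MW), on $\{\max_B|a_i|\le\sqrt n\ln n\}$ the law of $(a_i)_{i\in B}$ is at most $Ce^{z^2/3}$ times the product of its marginals. Under that product, $z$ is subgaussian with variance proxy $1$, so $\mathbb Ee^{4z^2/9}\le3$. Also $\mathbb P(|a_i|\le|c_i|)\ge c\sqrt{(k+1)/n}$. Hölder's inequality with exponents $4/3$ and $4$ gives
$$\Psi\le C2^n\prod_{i\in B}\bigl(1-\tfrac12\mathbb P(|a_i|\le|c_i|)\bigr)^{1/4}\le C2^ne^{-c\sqrt{(k+1)n}},$$
with $c$ absolute. These pairs therefore contribute at most
$$C\sqrt n\sum_{0\le k\le\varepsilon n}\binom nke^{-c\sqrt{(k+1)n}}$$
to the second moment. This is $o(1)$ for a small enough absolute $\varepsilon$, which we now fix. From here on, $m,l\ge\varepsilon n$.

**Step III: a product measure.** Take a reference law under which all $a_i,c_i$ are independent, with $(a_i,c_i)$ distributed as $\frac12(S_{m'},S'_l)$ on $P$ and as $\frac12(S'_l,S_{m'})$ on $Q$. Here $S'$ is an independent copy of $S$. Reweight this law by $\prod_iw(a_i,c_i)$ and normalize, obtaining $\hat{\mathbb P}$. Under $\hat{\mathbb P}$ the pairs $(a_i,c_i)$ are independent, and each is invariant under a sign change of either coordinate.

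Let $\beta=\mathbb E\operatorname{sgn}(|S_{m'}|-|S'_l|)$, and let $\Gamma$ be the ratio of the true law of $(a,c)$ to the reference law. Then
$$\Psi=(1+\beta)^m(1-\beta)^l\;\hat{\mathbb E}[\Gamma\mathbb 1_{\mathcal T}].\tag{1}$$
Define
$$\xi_P=\frac2m\sum_Pa_i,\qquad \xi_Q=\frac2l\sum_Qa_i,\qquad \omega=\frac2{\sqrt{ml}}\sum_Pc_i,$$
$$\Delta=\sum_Pc_i-\sum_Qc_i,\qquad \eta=\frac2m\Bigl(\sum_Px_ia_i+\sum_Qx_ic_i\Bigr)=\frac1m\sum_i\bigl(h_i(x)+h_i(y)\bigr).$$
Let $\mathcal E$ be the event that $\Delta=0$ and that $\sum_Pa_i$ and $\sum_Qa_i$ have the parities corresponding to even degree sums. Outside $\mathcal E$ we have $\Gamma=0$. On $\mathcal E\cap\mathcal T$, the quantities $\omega$, $\eta$ and $n^{-2}\sum_i(a_i^2+c_i^2)$ are bounded.

On $\mathcal E\cap\mathcal T$, the ratio $\Gamma$ is the product of two factors (MW), one factor (CGM), and the ratios of the true marginals to the reference marginals. In (MW), $z$ equals $\xi_P+1+O(1/n)$ for $P$ and $\xi_Q+1$ for $Q$. The marginal ratios at the value $t$ equal $1$, except in these cases:

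| Variable | Ratio |
|---|---|
| $a_i$, in a block of even size $N$ | $1-2t/N$ |
| $a_i$, with $\iota=1$, $i\in P$, $x_i=-1$ | $(m'-2t)/(m'+2t+2)$ |
| $c_i$, with $\iota=1$, $i\in Q$ | $(m'+1)/(m'+2-2x_it)$ |

Since $|t|\le\sqrt n\ln n$, the logarithm of their product is, up to $o(1)$,
$$-\xi_P-\xi_Q-\frac2{l^2}\sum_Qa_i^2+\begin{cases}-\frac2{m^2}\sum_Pa_i^2,&\iota=0,\\[2pt] \eta-1-\frac lm+\frac2{m^2}\sum_Qc_i^2,&\iota=1.\end{cases}\tag{2}$$
In particular, for every fixed $\alpha'>1/4$,
$$\Gamma\mathbb 1_{\mathcal T}\le Cn\,\mathbb 1_{\{\Delta=0\}}\,e^{\alpha'(\xi_P^2+\xi_Q^2)}.\tag{3}$$

**Step IV: uniform integrability.** We claim that, for some $\alpha>1/4$,
$$n\,\hat{\mathbb E}\bigl[\mathbb 1_{\{\Delta=0\}}e^{\alpha(\xi_P^2+\xi_Q^2)}\bigr]\le C.\tag{4}$$

Let $A$ be $a_i$ divided by its standard deviation under the reference law. The reweighting of one pair has bounded density, so $\hat{\mathbb E}A^{2k}\le C(2k-1)!!$ for all $k$.

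Along any sequence on which $l/n$ converges, $|A|$ converges with all moments to a law with density proportional to $e^{-t^2/2}(2\Phi(\lambda t)-1)$ on $t>0$. Here $\Phi$ is the standard normal distribution function, and $\lambda$ lies in a compact subset of $(0,\infty)$. The ratio of this density to the Rayleigh density $te^{-t^2/2}$ is strictly decreasing. Its moment of order $2k$ is therefore strictly less than $2^kk!\le2^k(2k-1)!!$.

Use the first bound for large $k$, and the second with compactness for the remaining $k$. This gives $\sigma^2<2$ such that $\hat{\mathbb E}A^{2k}\le\sigma^{2k}(2k-1)!!$ for all $k$ and all large $n$. Thus $\xi_P,\xi_Q$ are independent and subgaussian with variance proxy $\sigma^2$. Hence $\hat{\mathbb E}e^{\alpha(\xi_P^2+\xi_Q^2)}$ is bounded for each $\alpha<1/(2\sigma^2)$.

Except with probability $e^{-cn}$, at least $cn$ indices have $|a_i|\ge\sqrt n$. Given $a$, the $c_i$ are independent, and at these indices their atoms are at most $C/\sqrt n$. Then (K) gives $\hat{\mathbb P}(\Delta=0\mid a)\le C/n$. Hölder's inequality handles the exceptional event, and (4) follows.

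By (3) and (4), $\hat{\mathbb E}[\Gamma\mathbb 1_{\mathcal T}]\le C$. Moreover, the region $\xi_P^2+\xi_Q^2>R$ contributes at most $Ce^{-cR}$ to this expectation.

**Step V: the limit when $l/n\to1/2$.** In this case $\sqrt{8/n}\,(a_i,c_i)$ converges, with all moments, to a standard normal pair conditioned on its first coordinate being larger in absolute value. The two coordinates are uncorrelated, with variances $1+\kappa$ and $1-\kappa$.

Put $\omega'=\frac2{\sqrt{ml}}\sum_Qc_i$. Since $x$ is balanced in each block, $(\xi_P,\xi_Q,\eta,\omega,\omega')$ converges to independent centered normal variables with variances $1+\kappa,\ 1+\kappa,\ 2,\ 1-\kappa,\ 1-\kappa$. Call the first three $\xi,\xi',\eta_0$, and let $\varphi$ be the $N(0,1-\kappa)$ density. We need the following local version, for bounded continuous $f$:
$$n\,\hat{\mathbb E}[\mathbb 1_{\mathcal E}f(\xi_P,\xi_Q,\eta,\omega)]\to\int\mathbb Ef(\xi,\xi',\eta_0,u)\,\varphi(u)^2\,du.\tag{5}$$

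By Lévy's continuity theorem it suffices to treat Fourier characters $f$. Expand the two parity conditions into four characters, each with coefficient $\pm1/4$, and write $\mathbb 1_{\{\Delta=0\}}=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm it\Delta}dt$. Each integrand is a product of the characteristic functions $\phi_i$ of $(a_i,c_i)$. The first argument of $\phi_i$ is within $O(1/n)$ of $0$ or $\pi$, and the second is $\pm t+O(1/n)$.

In either coordinate, the differences of the mass function of $(a_i,c_i)$ have absolute sum $O(n^{-1/2})$. Summation by parts gives
$$|\phi_i(s,t)|\le\frac C{\sqrt n\,\max(\|s\|,\|t\|)},$$
where $\|\cdot\|$ is the distance to $2\pi\mathbb Z$. So the three non-trivial parity terms are exponentially small. So is the range $|t|>C'/\sqrt n$, for large $C'$.

When $s,t=O(n^{-1/2})$, convergence with moments to a law with a density gives $|\phi_i(s,t)|\le e^{-cnt^2}$. Rescale $t$ by $2/\sqrt{ml}\sim4/n$. Dominated convergence and Fourier inversion for $\omega-\omega'$ now prove (5).

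The sums of $a_i^2$ and of $c_i^2$ over either block, multiplied by $16/n^2$, are within $o(1)$ of $1+\kappa$ and $1-\kappa$ respectively. By a fourth moment bound, this fails with probability $o(1/n)$. Outside that event, and for bounded $\xi_P,\xi_Q$, formulas (MW), (CGM) and (2) give on $\mathcal T$
$$\Gamma=n\sqrt{\tfrac\pi2}\,\mathbb 1_{\mathcal E}\exp\Bigl\{\tfrac{(\xi_P-1)^2+(\xi_Q-1)^2}4+\tfrac{\omega^2}2+\iota(\eta-1)-(1+\kappa)^2+o(1)\Bigr\}.$$
The required Gaussian integrals are
$$\mathbb Ee^{(\xi-1)^2/4}=\sqrt{\tfrac2{1-\kappa}}\;e^{\frac1{2(1-\kappa)}},\qquad \mathbb Ee^{\eta_0-1}=1,\qquad \int e^{u^2/2}\varphi(u)^2du=\frac1{\sqrt{2\pi(1-\kappa^2)}}.$$
Combining these with (5) and the tail bound of Step IV, we obtain
$$\limsup_n\hat{\mathbb E}[\Gamma\mathbb 1_{\mathcal T}]\le(1-\kappa)\,\Omega.\tag{6}$$

**Step VI: summing over $y$.** For $j+k$ even, let
$$\beta(j,k)=\mathbb E\bigl[\operatorname{sgn}(S_j+S'_k)\operatorname{sgn}(S_j-S'_k)\bigr].$$
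Then $\beta=\beta(m',l)$ and $\beta(j,j)=0$. Move one sign from the second sum to the first, and use $\operatorname{sgn}(t+1)-\operatorname{sgn}(t-1)=\mathbb 1_{\{|t|=1\}}$ for odd $t$. This gives
$$\beta(j+1,k-1)-\beta(j,k)=\tfrac12\,\mathbb P\bigl(|S_j|+|S'_{k-1}|=1\bigr)=b_jb_{k-1}.$$
Summing these increments yields $\beta=\kappa\arcsin q+O(1/n)$, where $q=(m-l)/n$.

For uniform $y\in\mathcal B$, the variable $l/2$ is hypergeometric, and $\sqrt n\,q$ converges to a standard normal variable $g$. By Stirling's formula, each value of $q$ has probability at most $Cn^{-1/2}(1+q)^{-m}(1-q)^{-l}$. Pinsker's inequality gives
$$\Bigl(\frac{1+\beta}{1+q}\Bigr)^m\Bigl(\frac{1-\beta}{1-q}\Bigr)^l\le e^{-n(q-\beta)^2/2}\le Ce^{-cnq^2},$$
because $|q-\kappa\arcsin q|\ge c|q|$ for $|q|\le1-2\varepsilon$. By (1) and Step IV, the range $\sqrt n|q|>R$ therefore makes a contribution that vanishes as $R\to\infty$, uniformly in large $n$.

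For bounded $\sqrt n\,q$ we have $(1+\beta)^m(1-\beta)^l=\exp\{(\kappa-\kappa^2/2)nq^2+o(1)\}$. Finally, $\mathbb Ee^{(\kappa-\kappa^2/2)g^2}=1/(1-\kappa)$. Together with (1), (6) and Step II, this proves the lemma. ∎

### Proof of Lemma 3

Expand a product of variables $Y_{\mathbf j}$, of which the $Z_k$ are special cases. Each term is a list of pieces with $v$ nodes in total, counted with multiplicity, and has a coefficient of order $n^{-v/2}$. Its expectation is $1$ if every node and link is covered an even number of times, and $0$ otherwise. Contributing lists that cover some node at least four times span fewer than $v/2$ nodes, and so give $o(1)$.

If every node is covered exactly twice, the pieces coincide in pairs. Indeed, both links of a cycle at a node must belong to the unique other piece through that node, and this propagates around the cycle. The limit is thus the number of pairings of pieces of equal size with no pair inside a single factor $Y_{\mathbf j}$. This is Wick's formula for the corresponding product of the $H_{\mathbf j}(g)$. The convergence of the $Z_k$ follows, and so does the first displayed claim, by expanding the square.

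Next take a term of $Y_{\mathbf j}$ with node set $U$ and link set $F$. Averaging $L_x\prod_U\delta_i$ over $\delta$ gives $\prod_U\operatorname{sgn}s_i(x)$. The variables $J'_{ij}=J_{ij}x_ix_j$ are independent fair signs, and
$$\prod_FJ_{ij}=\prod_FJ'_{ij},\qquad 2s_i(x)=\sum_{j\ne i}J'_{ij}+\iota x_i-1.$$
Condition on the links inside $U$. For bounded integers $t$ we have $\mathbb E\operatorname{sgn}(t+S_{n-|U|})=(1+o(1))\,t\sqrt{\kappa/n}$. Hence $\mathbb E[L\prod_U\delta_i\prod_FJ_{ij}]$ equals
$$\Bigl(\frac\kappa n\Bigr)^{|U|/2}\Bigl(\mathbb E\Bigl[\prod_FJ'_{ij}\prod_{i\in U}\Bigl(\sum_{j\in U\setminus\{i\}}J'_{ij}-1\Bigr)\Bigr]+o(1)\Bigr).$$
The terms $\iota x_i$ have dropped out because the product is multilinear in the $x_i$, $i\in U$, which are asymptotically independent fair signs for uniform $x\in\mathcal B$.

In the last product, each node selects an incident link or the constant $-1$. A selection contributes only if the links selected exactly once are those of $F$. The nodes of each cycle must select its links, which they can do in two ways. Each of the $j_1$ single nodes then selects $-1$ or is matched with another single node. These choices sum to $\mathbb E(g-1)^{j_1}$, with $g$ standard normal. Summing over the terms gives
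$$\mathbb E[LY_{\mathbf j}]\to\kappa^{j_1/2}\,\mathbb E(g-1)^{j_1}\prod_{k\ge3}\mu_k^{j_k}.$$
This equals $\mathbb E[\Lambda H_{\mathbf j}(g)]$. Indeed, $\mathbb E\,\mathrm{He}_j(g+t)=t^j$, and $N(-\sqrt\kappa,1+\kappa)$ is the law of $g'+\sqrt\kappa(g-1)$ for an independent copy $g'$ of $g$.

Finally, take two terms of $Y_{\mathbf j}$ with node sets $U,U'$ of size $v$ that share $u$ nodes. Conditioning on the links inside $U\cup U'$ bounds the expectation of $L$ times the two monomials by $Cn^{-|U\triangle U'|/2}=Cn^{u-v}$. There are $O(n^{2v-u})$ such pairs, each with coefficient $O(n^{-v})$. Hence $\mathbb E[LY_{\mathbf j}^2]=O(1)$. ∎

### Proof of Theorem 4

The inequalities of Hoeffding, Markov and Chebyshev give $\mathbb P(\mathcal T_x^c)\le C/K+o(1)$ for $x\in\mathcal B$, with $C$ absolute. By Lemma 2, we may let $K=K_n\to\infty$ so slowly that $L'=L^{(K_n)}$ satisfies $\limsup\mathbb EL'^2\le\Omega$. Then $0\le L'\le L$ and $\mathbb E(L-L')\to0$. By Lemma 3,
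$$\bigl|\mathbb E[(L-L')Y_{\mathbf j}]\bigr|^2\le\mathbb E(L-L')\cdot\mathbb E[LY_{\mathbf j}^2]\to0.$$
Since $L'$ is bounded in $L^2$, it follows that $\mathbb E[L'H_{\mathbf j}(Z)]\to\mathbb E[\Lambda H_{\mathbf j}(g)]$.

Let $p(g)$ be the orthogonal projection of $\Lambda$ onto the span of finitely many $H_{\mathbf j}(g)$. Then
$$\limsup_n\mathbb E\bigl(L'-p(Z)\bigr)^2\le\Omega-\mathbb Ep(g)^2=\mathbb E\bigl(\Lambda-p(g)\bigr)^2.$$
The right side can be made arbitrarily small, and $p(Z)$ converges in distribution to $p(g)$. Hence $L'$, and therefore $L$, converges in distribution to $\Lambda$. ∎

### Facts used for reachability

To *raise* a player is to switch her action to $+1$, and to *lower* her is to switch it to $-1$. Two facts hold in every game.

First, each $h_i$ is non-decreasing in $x$. So any set of unhappy coordinating players with the same action can switch one after another.

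Second, every improvement by an anti-coordinating player strictly decreases $\frac12x^\top Wx+\theta\mathbf 1^\top Wx$. So an I-path in which only such players move leads to a configuration where none of them is unhappy, as in [1]. We call such a configuration *relaxed*.

By [21] and Chernoff bounds, the following hold w.h.p.

**(G1)** $\|W-\frac12\mathbf 1\mathbf 1^\top\|\le2\sqrt n$. Consequently $\sum_i(h_i(x)-M(x)/2)^2\le16n^2$ for all $x$. If $|M(x)|\ge cn$, then $h_i(x)M(x)>0$ for all but $O(1)$ players.

**(G2)** $|\mathcal R|=n/2+o(n)$, and every node has $n/4+o(n)$ neighbors in each of $\mathcal R$ and $\mathcal S$.

### Proof of Lemma 4

Let $D=\sum_i\delta_i$. Fix $K_0$ and condition on a type vector with $|D|\le K_0\sqrt n$. This discards probability at most $K_0^{-2}$, so it suffices to prove the lemma under this conditioning.

For a configuration $x$, let $\mathcal R^-$ be the coordinating players at $-1$ and $\mathcal S^+$ the anti-coordinating players at $+1$. The Hamming distance from $x$ to $\delta$ is $d=|\mathcal R^-|+|\mathcal S^+|$, and $M(x)=D+2|\mathcal S^+|-2|\mathcal R^-|$. Write
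$$h_i(x)=\gamma_i+\tfrac12M(x)+\zeta_i(x),\qquad \gamma_i=h_i(\delta)-\tfrac D2,\qquad \zeta(x)=\bigl(W-\tfrac12\mathbf 1\mathbf 1^\top\bigr)(x-\delta).$$
By (G1), $\|\zeta(x)\|^2\le16nd$. Put $d_0=n^{0.6}$, $t=n^{0.38}$ and $F(u)=\frac n2\Phi(2u/\sqrt n)$. Two more properties hold w.h.p.

**(G3)** For all $u$, each of $\mathcal R$ and $\mathcal S$ contains $F(u)+O(\sqrt n+\sqrt{F(u)\ln n})$ players with $\gamma_i\le u$.

This follows from the Berry–Esseen theorem, the Chernoff bounds in (F), and a union bound over $O(n)$ values of $u$.

**(G4)** For every $x$ with $d\le2d_0$, at most $\sqrt n$ players have $|\zeta_i(x)|>t$.

For fixed $x$ and $i$, Hoeffding's inequality bounds the probability of $|\zeta_i(x)|>t$ by $e^{-cn^{0.16}}$. By (F), the bound for $\lceil\sqrt n\rceil$ specified players is $e^{-cn^{0.66}}$. There are only $e^{O(n^{0.6}\ln n)}$ choices of $x$ and of these players.

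Now start from a configuration with $M\ge M_*$.

**Step I: reaching $d\le d_0$.** Suppose $M\ge M_*$ and $d>d_0$. A player with $h_i\le0$ has $\gamma_i\le-0.49M_*$ or $|\zeta_i|\ge0.01M_*$. The number of such players is $O(n^{0.57})+O(d/\ln n)=o(d)$.

If a member of $\mathcal R^-$ has $h_i>0$, raise her. Otherwise $|\mathcal R^-|=o(d)$. Then $M=(2-o(1))d>M_*+2$, and some member of $\mathcal S^+$ has $h_i>0$. Lower that player. Either move is an improvement, reduces $d$, and preserves $M\ge M_*$. Repeat until $d\le d_0$.

**Step II: lowering all of $\mathcal R$.** Start from any configuration with $d\le d_0$. While $|\mathcal R^-|<|\mathcal S^+|$, lower an unhappy player of either type, if one at $+1$ exists. Throughout, both sets have size at most $d_0$. We claim that $M\le C\sqrt n$ when this stops.

This is clear if $|\mathcal R^-|\ge|\mathcal S^+|$. Otherwise no player at $+1$ is unhappy. With $u=-M/2$, property (G4) then gives
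$$|\mathcal S^+|\le\#\{i\in\mathcal S:\gamma_i\le u+t\}+\sqrt n,\qquad |\mathcal R^-|\ge\#\{i\in\mathcal R:\gamma_i\le u-2t\}-\sqrt n.$$
The second inequality and (G3) imply $F(u-2t)=O(n^{0.6})$. Hence $F'\le n^{0.1+o(1)}$ on $[u-2t,u+t]$, and $F(u+t)-F(u-2t)=o(\sqrt n)$. Applying (G3) again gives $|\mathcal S^+|-|\mathcal R^-|\le C\sqrt n$, which proves the claim.

By (G3) and (G4), at least $cn$ coordinating players at $+1$ now have $h_i<0$. Lower them, so that $M\le-cn$, and keep lowering unhappy coordinating players. By (G1), all but $O(1)$ coordinating players reach $-1$. Only $o(n)$ players are then at $+1$, so all $h_i$ are negative by (G2), and the remaining ones follow.

**Step III: raising all of $\mathcal S$.** Now $\mathcal R$ plays $-1$ and $|\mathcal S^+|\le d_0$. Let $\mathcal S'=\{i\in\mathcal S:h_i(-\delta)<0\}$. By (G3), $|\mathcal S'|\ge cn$. Let $z$ be the current configuration with all of $\mathcal S\setminus\mathcal S'$ set to $+1$. Then $M(z)\le-cn$, so only $O(1)$ players have $h_i(z)\ge0$.

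Raise the anti-coordinating players who are still at $-1$ in the following order.

1. Those outside $\mathcal S'$ with $h_i(z)\ge0$. At this stage every $h_i$ is still negative, by (G2).
2. The others outside $\mathcal S'$. For them, $h_i\le h_i(z)<0$.
3. Those in $\mathcal S'$. For them, $h_i\le h_i(-\delta)<0$.

This is an I-path ending at $-\delta$.

Steps II and III also give an I-path from $\delta$ to $-\delta$. The symmetry $x\mapsto-x$ gives I-paths to $\delta$ from $-\delta$ and from every configuration with $M\le-M_*$. ∎

### Proof of Lemma 5

If (a) fails, improvement moves have a closed communicating class $\mathcal C$ containing no biased configuration and no equilibrium. If (b) fails, best response moves have a closed communicating class $\mathcal C$ containing no biased configuration. We show that w.h.p. neither exists.

We use union bounds over *certificates*. A certificate specifies some configurations and an exceptional set $E$ of players. For each $i\notin E$, it restricts $\delta_i$ to a set of $A_i\in\{0,1,2\}$ values determined by the links at $i$. By (F), its probability is at most
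$$2^{|E|-n}\exp\Bigl\{\tfrac12\sum_{i\notin E}(\mathbb EA_i^2-1)\Bigr\}.\tag{7}$$
The de Moivre–Laplace theorem gives, uniformly for integers $v$ with $|2v-M(x)|=O(M_*)$,
$$\mathbb P(h_i(x)=v)=(1+o(1))\sqrt{\kappa/n}\;e^{-(2v-M(x))^2/(2n)}.\tag{8}$$
Write $\tau=\tau(x)=\sqrt{\kappa/n}\,e^{-M(x)^2/(2n)}$. If $x$ is not biased, then $\tau\ge cn^{-0.95}$.

Choose a relaxed $x\in\mathcal C$. Let $k_0$ be a large absolute constant, fixed below.

**Case I: $\mathcal C$ contains a configuration at distance at least $2k_0$ from $x$.** We may replace $\mathcal C$ by $-\mathcal C$ when convenient. If $x$ has more than $2k_0$ unhappy players, assume that at least half of them play $-1$, and set $z=x$. Otherwise choose $z\in\mathcal C$ at distance exactly $2k_0$ from $x$, and assume $M(z)\ge M(x)$.

From $z$, raise unhappy coordinating players as long as possible, reaching $y\in\mathcal C$. Let $k=\#\{i:y_i>x_i\}$ and $j=\#\{i:y_i<x_i\}$. In both situations:

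- $j\le k_0\le k$;
- $x$ has at most $2k$ unhappy players;
- no coordinating player at $-1$ is unhappy at $y$.

Let $E$ consist of the players who are unhappy at $x$ and those on which $x,y$ differ. Then $|E|\le4k$, and there are at most $2^nn^{O(k)}$ certificates $(x,y,E)$ for each $k$. For $i\notin E$,
$$A_i^2\le1+3\cdot\mathbb 1_{\{h_i(x)=0\}}-\mathbb 1_{\{x_i=-1,\ h_i(x)<0<h_i(y)\}}.$$
Indeed, on the last event an anti-coordinating player would be unhappy at $x$, and a coordinating player would be unhappy at $y$.

Put $V=k-j+\lfloor\sqrt{k_0}/2\rfloor$, so that $V\ge k/k_0$. The difference $h_i(y)-h_i(x)$ has the law of $k-j+S_{k+j}$. It therefore exceeds $V$ with probability at least an absolute constant.

For $1\le v\le V$ we have $|M(x)+2v|\le M_*+\sqrt{k_0}$, since neither $x$ nor $y$ is biased. The difference $h_i(y)-h_i(x)$ involves only $k+j=O(M_*)$ entries of $W$. Conditioning on $h_i(x)=-v$ changes their law by $o(1)$ in total variation. To see this, note that their contribution to $h_i(x)$ is w.h.p. within $n^{0.3}$ of its mean. On that event, the de Moivre–Laplace estimate for the remaining entries gives a likelihood ratio $1+o(1)$.

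Consequently, with absolute constants $c,c'$ and for large $n$,
$$\mathbb P\bigl(h_i(x)<0<h_i(y)\bigr)\ge c\sum_{v=1}^V\mathbb P(h_i(x)=-v)\ge c'\bigl(\sqrt{k_0}\,\tau+Vn^{-0.95}\bigr).$$
At least $n/3$ players outside $E$ play $-1$. Fix $k_0$ so that $c'\sqrt{k_0}\ge12$. Then
$$\sum_{i\notin E}(\mathbb EA_i^2-1)\le4\tau n-\tfrac n3\bigl(12\tau+c'Vn^{-0.95}\bigr)\le-ckn^{0.05}.$$
By (7), the total probability of these certificates is at most $\sum_{k\ge k_0}n^{O(k)}e^{-ckn^{0.05}}=o(1)$.

**Case II: all of $\mathcal C$ is at distance less than $2k_0$ from $x$.** Pairwise non-adjacent players who are entitled to move can all do so. Hence no configuration of $\mathcal C$ has $4k_0$ such players. W.h.p. the graph has no clique of size $\lceil3\ln n\rceil$. By Ramsey's bound, each configuration of $\mathcal C$ then has at most $(\ln n)^C$ players entitled to move.

For (b), let $E$ be the set of these players at $x$. Every other player has $\delta_is_i(x)>0$, so $A_i=\mathbb 1_{\{h_i(x)\ne0\}}$. By (7) and (8), the union bound over $(x,E)$ is $\exp\{(\ln n)^C-cn^{0.05}\}=o(1)$.

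For (a), the class $\mathcal C$ contains an improvement cycle, so at least two players move within it. If exactly two do, then $\mathcal C$ consists of all four of their joint actions, and we set $\mathcal C_0=\mathcal C$. Otherwise choose three moving players and, for each, two configurations of $\mathcal C$ that differ only in her action. Let $\mathcal C_0$ be the set of these at most six configurations.

Let $U$ be the bounded set of coordinates that vary on $\mathcal C_0$. Let $E$ consist of $U$ and all players who are unhappy somewhere on $\mathcal C_0$. There are at most $2^n\exp\{(\ln n)^C\}$ certificates $(\mathcal C_0,E)$. Evaluate $\tau$ at any member of $\mathcal C_0$.

Fix $i\notin E$ and condition on the links from $i$ to $U$. These determine the difference $2\lambda$ between the largest and smallest values of $h_i$ on $\mathcal C_0$, where $\lambda$ is an integer. If $\lambda=0$, then $A_i=2$ for one value of the contribution to $h_i$ from outside $U$. If $\lambda\ge1$, then $h_i$ takes both strict signs, so that $A_i=0$, for $2\lambda-1$ such values. In all other cases $A_i=1$. Each of these values has probability $(1+o(1))\tau$, so
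$$\mathbb EA_i^2-1=\tau\bigl(3\,\mathbb P(\lambda=0)-\mathbb E(2\lambda-1)_++o(1)\bigr).$$

With exactly two moving players, $\lambda$ is binomial with parameters $2$ and $1/2$, and the bracket is $\frac34-\frac54+o(1)$. With three, a link to any of them forces $\lambda\ge1$, and the bracket is at most $\frac38-\frac78+o(1)$. In both cases (7) gives total probability at most $\exp\{(\ln n)^C-cn^{0.05}\}=o(1)$. ∎

### Proof of Theorem 2

*Part 1.* We have $\mathbb E|\mathcal N|=2^{-n}\sum_x\mathbb E2^{T(x)}$. Lemma 1 and Markov's inequality give the upper bound.

By Lemma 1, the part of $L$ coming from configurations with $T(x)<(1-\varepsilon)\sqrt{\kappa n}$ has expectation $o(1)$. By Theorem 4 and the positivity of $\Lambda$, the remaining part is at least $1/n$ w.h.p. Each equilibrium contributes at most $C\sqrt n\,2^{-(1-\varepsilon)\sqrt{\kappa n}}$ to it. The lower bound follows.

*Part 2.* W.h.p. the conclusions of Lemmas 4 and 5 hold for both $(W,\delta)$ and $(W,-\delta)$. Let $x^*\in\mathcal N$. In the game $(W,-\delta)$, every player who is not tied is unhappy at $x^*$. By Lemma 1 and (G2), at least $n/6$ of them are coordinating in that game and play the same action. Switching them changes $M$ by at least $n/3$, so this I-path contains a biased configuration.

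Lemma 4 now gives an I-path of $(W,-\delta)$ from $x^*$ to $\delta$. Its reversal is an I-path of $(W,\delta)$ from $\delta$ to $x^*$. By Lemma 4 again, every equilibrium is I-reachable from every biased configuration, including $\pm\mathbf 1$. Since $\mathcal N\neq\emptyset$, Lemma 5(a) gives global I-reachability.

*Part 3.* By Lemmas 5(b) and 4, in both games every configuration has a BR-path to $\delta$. Given $x$ and $y$, follow a path of $(W,\delta)$ from $x$ to $\delta$, and then the reversal of a path of $(W,-\delta)$ from $y$ to $\delta$. ∎

### Proof of Theorem 3

By exchanging the two actions, assume $\theta>0$. Fix a small $\varepsilon\in(0,\theta/2)$.

By Hoeffding's inequality, at most $2^ne^{-\theta^2n/8}$ configurations have $|M(x)|<\varepsilon n$. Given $W$ and $x$, the vector $\delta$ is determined by the set of unhappy players and the types of the tied players. The expected number of these configurations with at most $2\varepsilon n$ unhappy players is therefore at most
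$$e^{-\theta^2n/8}\sum_{k\le2\varepsilon n}\binom nk\max_x\mathbb E2^{T(x)}.$$
By Lemma 1 this is $o(1)$ if $\varepsilon$ is small enough. Assume that there is no such configuration, and that (G1) and (G2) hold.

A relaxed configuration has $M>-\varepsilon n$. Otherwise (G1) would force all but $O(1)$ players of $\mathcal S$ to play $+1$, giving $M\ge\theta n-o(n)$. So a relaxed configuration either has $M\ge\varepsilon n$, or has $|M|<\varepsilon n$ and more than $2\varepsilon n$ unhappy coordinating players.

From any configuration, move to a relaxed one. If $|M|<\varepsilon n$, switch the unhappy coordinating players who play the action more common among them. This gives $|M|\ge\varepsilon n$.

If now $M\le-\varepsilon n$, use (G1) to lower all but $O(1)$ coordinating players, and relax again. Either $M\ge\varepsilon n$, or more than $2\varepsilon n-O(1)$ coordinating players can be raised. In every case we reach $M\ge\varepsilon n$.

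By (G1), all but $O(1)$ coordinating players can then be brought to $+1$. By (G2), every $h_i$ is now at least $\theta n/2-o(n)$, whatever $\mathcal S$ plays. Raise the remaining coordinating players and lower all anti-coordinating players. The path ends at $\delta$, which is a strict equilibrium. No I-path leaves an equilibrium, so there is no other one. ∎

Theorems 2 and 3 together prove Theorem 1.
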